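# A Characterization of All Lipschitz Fading-Memory Passivizing Transformations of Passive-Short Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems with a shortage of passivity are usually passivized by transforming their input and output. Sharf and Zelazo characterized the constant invertible matrices that do this for every system with given passivity indices. We extend the characterization to nonlinear and dynamic transformations that are causal and time-invariant, fix the zero signal, and have finite incremental gain and fading memory. Passivity of the transformed system is measured over the infinite horizon, along finite-energy trajectories from rest. Such a transformation passivizes all plants with the given indices if and only if it satisfies an integral inequality with a constant multiplier. It passivizes all linear time-invariant (LTI) plants with these indices if and only if it satisfies the same inequality with a frequency-dependent multiplier. For static, surjective, Lipschitz transformations, both conditions reduce to one pointwise inequality, which also provides a storage function. Testing such a transformation on LTI plants therefore certifies it for all nonlinear plants, although no bound on the order of the test plants suffices. We also parameterize the static transformations of this kind that passivize incrementally.

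## 1 Introduction

Passivity lets one deduce the stability of an interconnection from properties of its components. Many components fall short of passivity, by an amount described by a pair of indices $(\rho,\nu)$. A standard remedy is an input-output (I/O) transformation, which combines feedback, feedthrough and gains [Xia et al. (2018); Sharf et al. (2021)].

Sharf and Zelazo (2019, Theorems 3.1 and 4.1; see also 2024) found all invertible matrices that turn $(\rho,\nu)$-passive systems into $(\rho_\star,\nu_\star)$-passive systems. Up to two fixed changes of coordinates, these are the solutions of $M^\top JM-\lambda J\ge0$ with $\lambda>0$, where $J$ is the matrix of the form $u^\top y$. Their proof reduces passivation to an inclusion of cones and applies the S-lemma. Both steps need a constant matrix, so transformations containing a saturation, a dead zone or a filter are not covered.

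Converse results in robust control treat parts of the more general question, with the transformation as the nominal system and the plant as the uncertainty. Constant multipliers are exact against nonlinear or time-varying uncertainty. This is shown by concatenating widely separated signals [Megretski and Treil (1993)], a method that also works for nonlinear nominal systems [Shamma (1991); Savkin and Petersen (1995)] and yields converse passivity theorems [Khong and van der Schaft (2018)]. Cyrus and Lessard (2021) allow arbitrary nonlinear relations, but their worst-case uncertainty need not be causal. The exact multiplier results that we know for LTI or slowly varying uncertainty assume an LTI nominal system [Doyle (1982); Poolla and Tikku (1995); Khong and Kao (2021)].

We consider causal, time-invariant transformations with finite incremental gain and fading memory, and prove the following.

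- Such a transformation passivizes all plants with given indices exactly when it admits a constant multiplier (Theorem 3.1). The proof follows the concatenation method, and shows that smooth plants with two states suffice as tests.
- It passivizes all LTI plants with these indices exactly when it admits a frequency-dependent multiplier, and likewise for incremental passivity (Theorem 4.1). This is our main result.
- For static surjective transformations, the criteria for all plants and for LTI plants coincide, and contain the theorems of Sharf and Zelazo as the linear case (Theorem 5.1). The incremental version is parameterized by nonexpansive maps (Theorem 5.2).

The difficulty in the main result is that a nonlinear transformation cannot be analyzed one frequency at a time, while an LTI plant cannot move energy between frequencies. Concatenation alone does not resolve this, because distant pulses still interfere in the frequency domain. We control the interference by an algebraic choice of the pulse times.

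Section 2 formulates the problem. Sections 3 and 4 treat nonlinear and LTI plants, respectively, and Section 5 applies the results to static transformations.

**Notation.** We write $\mathcal H=L^2(\mathbb R;\mathbb R^{2d})$, with norm $\|\cdot\|$, and $|\cdot|$ for Euclidean norms. The unitary Fourier transform of $w$ is $\hat w$, and $\sigma_tw=w(\cdot-t)$. We put $x^-=\max(-x,0)$. The *gap* of a finite list of times is $\min_{i\ne j}|t_i-t_j|$. For a list $v=(v_1,\dots,v_N)$ in $\mathcal H$ and a matrix $U$, we set $\|v\|^2=\sum\|v_i\|^2$ and $(Uv)_i=\sum_jU_{ij}v_j$. Finally, $D_L(\theta)=\sum_{l=0}^{L-1}e^{-\mathrm il\theta}$. It satisfies $|D_L(\theta)|\le1/|\sin(\theta/2)|$, and $|D_L|^2$ has mean $L$.

## 2 Background and Problem Formulation

A *plant* $\Sigma$ is a finite-dimensional system $\dot x=f(x,u)$, $y=h(x,u)$ with $u,y\in\mathbb R^d$, where $f,h$ are locally Lipschitz and vanish at the origin. We write $w=(u,y)$.

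Throughout, $\varphi$ and $\varphi_\star$ are quadratic forms on $\mathbb R^{2d}$ with $d$ positive and $d$ negative squares. The main example is
$$\varphi_{\rho,\nu}(u,y)=u^\top y-\rho|y|^2-\nu|u|^2,\qquad\rho\nu<1/4 .$$
Matrix-valued indices [Ru et al. (2026)] with this signature are also included.

**Definition 2.1.** A plant is *$\varphi$-passive* if there is a positive-definite $C^1$ function $S$ with $\frac d{dt}S(x)\le\varphi(w)$ along all trajectories.

**Definition 2.2.** A map $T:\mathcal H\to\mathcal H$ is an *admissible transformation* if it is causal, time-invariant and globally Lipschitz, satisfies $T0=0$, and has fading memory in the following sense. For all $w_1,\dots,w_k\in\mathcal H$,
$$\Big\|T\Big(\sum_i\sigma_{t_i}w_i\Big)-\sum_i\sigma_{t_i}Tw_i\Big\|\to0\quad\text{as the gap of }(t_i)\text{ tends to }\infty .$$

By the Lipschitz property, it suffices to check the last condition on compactly supported signals. Hence static Lipschitz maps fixing the origin are admissible. So are stable LTI systems, and sums and compositions of admissible transformations.

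Let $\mathcal B(\Sigma)$ be the set of $w\in\mathcal H$ generated by $\Sigma$ from rest, meaning that $x$ and $w$ vanish before some finite time. The transformed system has the I/O signals $Tw$. As in Sharf and Zelazo (2019), we regard it as a set of trajectories and do not study its well-posedness.

**Definition 2.3.** $T$ *passivizes* $\Sigma$ if
$$\Psi(w):=\int_{\mathbb R}\varphi_\star(Tw)\,dt\ge0\quad\text{for all }w\in\mathcal B(\Sigma).$$
It *incrementally passivizes* $\Sigma$ if $\int_{\mathbb R}\varphi_\star(Tw-Tw')\,dt\ge0$ for all $w,w'\in\mathcal B(\Sigma)$.

This is an infinite-horizon notion. For static $T$, we recover storage functions in Section 5.

**Problem 2.1.** Characterize the admissible transformations that passivize (a) every $\varphi$-passive plant, and (b) every $\varphi$-passive LTI plant.

**Remark 2.1.** Necessity must refer to the whole class of plants, even for matrices. For instance, $(u,y)\mapsto(u,y-u/2)$ keeps the plant $y=u$ passive, but not the plant $y=0$. We read the theorems of Sharf and Zelazo in this way.

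We use scattering coordinates $w=(a,b)$, in which
$$\varphi(w)=|a|^2-|b|^2,$$
and measure norms in these coordinates. The $d$-dimensional subspaces on which $\varphi$ is positive definite form a nonempty open set, so one of them is a graph over $u$. We take it as $\{b=0\}$, and its $\varphi$-orthogonal complement as $\{a=0\}$. Then $u=N_1a+N_2b$ with $N_1$ invertible. Consequently, a system $\dot x=f(x,a)$, $b=h(x)$ becomes a plant with the same trajectories under the substitution $a=N_1^{-1}(u-N_2h(x))$.

For $w\in\mathcal H$, define the power spectrum and the deficit by
$$p_w=|\hat a|^2-|\hat b|^2,\qquad\mathcal D(w)=\int p_w^-\,d\omega,$$
and let $\mathcal C=\{w:p_w\ge0\text{ a.e.}\}$. The function $p_w$ is even, $\int p_w\,d\omega=\int\varphi(w)\,dt$, and
$$\mathcal D(w)\le\|w\|^2,\qquad|\mathcal D(w)-\mathcal D(v)|\le\|p_w-p_v\|_{L^1}\le(\|w\|+\|v\|)\|w-v\|.\tag{1}$$

We call a shift-invariant functional $\Theta$ on $\mathcal H$ or $\mathcal H^2$ *regular* if $\Theta(0)=0$, if for some $\kappa$
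$$|\Theta(X)-\Theta(X')|\le\kappa(\|X\|+\|X'\|)\|X-X'\|,\tag{2}$$
and if $\Theta(\sum\sigma_{t_i}X_i)\to\sum\Theta(X_i)$ as the gap tends to infinity. Since distant shifts are asymptotically orthogonal, $\|\cdot\|^2$ is regular, and so is $\Psi$ for every admissible $T$.

## 3 A Characterization for Nonlinear Plants

We begin with a standard separation argument, which will produce the multipliers for both classes of plants.

**Proposition 3.1.** *Let $\Lambda$ be either the set of constants in $[0,\kappa]$ or the set of even measurable functions $\mathbb R\to[0,\kappa]$. Let $(\psi_i,p_i)_{i\in I}$ be a family in $\mathbb R\times L^1$. Suppose that*
$$\sum\psi_i\ge\min_{\lambda\in\Lambda}\int\lambda\sum p_i$$
*for every finite list of indices, with repetitions allowed. Then some $\lambda\in\Lambda$ satisfies $\psi_i\ge\int\lambda p_i$ for all $i\in I$.*

**Proof.** The set $\Lambda$ is convex and weak-$*$ compact, so it suffices to treat finite $I$. The vectors $(\psi_i-\int\lambda p_i)_{i\in I}$ then form a compact convex set. If this set misses the nonnegative orthant, there are weights $c_i\ge0$ with $\max_\lambda\sum c_i(\psi_i-\int\lambda p_i)<0$. The weights can be taken rational, and hence integer. This contradicts the hypothesis. $\square$

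For even $p=\sum p_i$, the minimum equals $-\kappa(\int p)^-$ in the first case and $-\kappa\int p^-$ in the second.

Next, we build a plant that reproduces a prescribed signal, using an energy reservoir and a clock.

**Proposition 3.2.** *Let $W=(a_0,b_0)$ be smooth and compactly supported, and suppose that $\int_{-\infty}^t\varphi(W)\ge-c$ for all $t$, where $c\ge0$. There are a smooth $\varphi$-passive plant $\Sigma$ with two states and a signal $v$ such that $\|v\|^2=19+c$ and $W+v\in\mathcal B(\Sigma)$.*

**Proof.** We may assume that $W$ is supported in $(0,\infty)$. Let $\beta(q)\in[0,1]$ be smooth, equal to $0$ for $q\le1$ and to $1$ for $q\ge2$. For a smooth function $g$ to be chosen, consider
$$\dot s=\beta(q)(1-s),\qquad b=\beta(q)g(s),$$
$$\dot q=(1-\beta(q))(e_1^\top a-q)+\beta(q)\frac{|a|^2-|g(s)|^2-2s(1-s)}{2q}.$$
The function $S=q^2+s^2$ is a storage function, since
$$\dot S=(1-\beta)(2q\,e_1^\top a-2q^2)+\beta(|a|^2-|g|^2)\le|a|^2-|b|^2 .$$

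Take $g=0$ for the moment. Starting from rest, apply $a=3e_1$ on $[-t_0,0]$, where $t_0=2+(c+1)/9$. This pulse, with $b=0$, is the signal $v$. The clock $s$ is nondecreasing and stays in $[0,1)$, and $\dot q\ge1$ whenever $q\le2$. After two time units we therefore have $q\ge2$ and $\dot S=9$, so $S\ge5+c$ at time $0$.

Let $s_0=s(0)$. Define $g(1-(1-s_0)e^{-t})=b_0(t)$ for $t>0$, and $g=0$ outside $(s_0,1)$. This function is smooth and does not affect the motion for $t\le0$. For $t>0$, apply $a_0$. As long as $q\ge2$, we have $b=b_0$ and
$$q^2\ge5+c+\int_0^t\varphi(W)-s^2>4 .$$
Hence $q\ge2$ and $b=b_0$ for all $t\ge0$. $\square$

Together, these propositions solve Problem 2.1(a).

**Theorem 3.1.** *For an admissible $T$, the following are equivalent.*

*i) $T$ passivizes every $\varphi$-passive plant.*

*ii) $T$ passivizes every smooth $\varphi$-passive plant with two states.*

*iii) There is a constant $\lambda\ge0$ with $\int\varphi_\star(Tw)\,dt\ge\lambda\int\varphi(w)\,dt$ for all $w\in\mathcal H$.*

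**Proof.** A $\varphi$-passive plant has $\int\varphi(w)\ge0$ on $\mathcal B(\Sigma)$. Thus iii) implies i), which implies ii).

Assume ii). Let $w_1,\dots,w_r$ be smooth and compactly supported, with $\sum\int\varphi(w_j)\ge0$. Let $W$ consist of $K$ successive runs through this list, with disjoint supports. Proposition 3.2 applies with $c=\sum\|w_j\|^2$. By (2),
$$0\le\Psi(W+v)\le\Psi(W)+O(\sqrt K),$$
uniformly in the spacing. Letting the gap, and then $K$, tend to infinity gives $\sum\Psi(w_j)\ge0$.

To a list with arbitrary total supply, append a smooth compactly supported $w_0=(a_0,0)$ with $\|w_0\|^2=(\sum\int p_{w_j})^-$. As $\Psi(w_0)\le\kappa\|w_0\|^2$, we obtain $\sum\Psi(w_j)\ge-\kappa(\int\sum p_{w_j})^-$. Proposition 3.1 gives iii) on a dense set, and continuity extends it to $\mathcal H$. $\square$

## 4 A Characterization for LTI Plants

For LTI plants, the single energy constraint is replaced by one constraint at each frequency. We first show that these constraints describe the plants up to end effects. We then combine signals that satisfy them only in total into one signal that nearly satisfies them.

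### 4.1 Trajectories of LTI Plants

Let $\mathcal C_0\subset\mathcal C$ consist of the signals $(a,g*a)$, where $a\in L^2$ has compact support and $g$ is a real, integrable, compactly supported $d\times d$ kernel whose frequency response has norm at most $1$. The kernel need not be causal.

**Proposition 4.1.**

*i) If $\Sigma$ is a $\varphi$-passive LTI plant, then $\mathcal B(\Sigma)\subset\mathcal C$.*

*ii) $\mathcal C_0$ is dense in $\mathcal C$.*

*iii) For $c,v\in\mathcal C_0$ there is a constant $A$ with the following property. For every $K$ and all large $\tau$, there is a $\varphi$-passive LTI plant $\Sigma$ such that both signals $\sum_{l=1}^K\sigma_{l\tau}(c\pm(-1)^lv)$ lie within distance $A$ of $\mathcal B(\Sigma)$.*

**Proof.** i) If $w\in\mathcal B(\Sigma)$, then $g*w\in\mathcal B(\Sigma)$ for every real scalar $g\in C_c^\infty$. Hence $\int|\hat g|^2p_w\ge0$. By density this holds for all real $g\in L^1$, in particular when $\hat g$ is any real even test function. Since $p_w$ is even, $p_w\ge0$.

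ii) For $(a,b)\in\mathcal C$, put $G=\hat b\hat a^*/|\hat a|^2$, with $G=0$ where $\hat a=0$. Then $\hat b=G\hat a$, $\|G\|\le1$ and $G(-\omega)=\overline{G(\omega)}$. Truncate $G$ to a symmetric interval and convolve it with a Fejér kernel. The result is the frequency response of a kernel of the required type, and a sequence of such responses converges to $G$ almost everywhere. Now use dominated convergence, and then truncate $a$.

iii) Write $c=(a,g*a)$ and $v=(a',g'*a')$, and let $G,G'$ be the two frequency responses. For large $\tau$, the kernel
$$k=\tfrac14(\sigma_\tau+2\sigma_{2\tau}+\sigma_{3\tau})g+\tfrac14(-\sigma_\tau+2\sigma_{2\tau}-\sigma_{3\tau})g'$$
is causal. Its frequency response is $e^{-2\mathrm i\omega\tau}\big(\cos^2(\omega\tau/2)G+\sin^2(\omega\tau/2)G'\big)$, which has norm at most $1$.

Apply $k$ to $\sum_{l=1}^K\sigma_{l\tau}(a\pm(-1)^la')$ and collect the terms with shift $l\tau$. For $4\le l\le K$ they add up to $g*a\pm(-1)^lg'*a'$, as required. At most six other shifts occur, so the error is bounded independently of $K$ and $\tau$.

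Polynomials times $e^{-t}$ are dense in $L^1(0,\infty)$. Approximating $k$ and scaling down slightly, we obtain a stable, strictly proper, real-rational $\Delta$ with $\|\Delta\|_\infty<1$ whose two outputs differ from those of $k$ by at most $1$ in norm. By the bounded real lemma, $b=\Delta a$ has a positive-definite quadratic storage function for $|a|^2-|b|^2$. $\square$

### 4.2 Pulse Trains with Small Deficit

Fix $w_1,\dots,w_r\in\mathcal H$, and put
$$E=\sum_j\|w_j\|^2,\qquad\delta=\int\Big(\sum_jp_{w_j}\Big)^-d\omega .$$
We seek a train of widely separated copies of the $w_j$ whose deficit is about $\delta$ per copy of the list. Until Proposition 4.4, we assume that the $w_j$ have compact support and that $r$ is a power of two.

The first step reaches this deficit using linear combinations of shifts.

**Proposition 4.2.** *For every $\varepsilon>0$ there is $\mu>0$ such that the following holds for all large $L$. If $\mathbf w$ is the list of the $rL$ signals $\sigma_{l\mu}w_j$, $0\le l<L$, then some real orthogonal matrix $U$ satisfies*
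$$\frac1L\sum_i\mathcal D((U\mathbf w)_i)\le\delta+\varepsilon .$$

**Proof.** Write $w_j=(a_j,b_j)$ and $\Gamma_{ij}=\operatorname{Re}(\hat a_i^*\hat a_j-\hat b_i^*\hat b_j)$. The symmetric matrix function $\Gamma(\omega)$ is even, continuous and integrable, and its trace is $\sum p_{w_j}$. Choose $\mu$ so that $r\int_{|\omega|\ge\pi/\mu}\|\Gamma\|<\varepsilon/2$.

For $0\le k<L$, let $\theta_k\in[-\pi,\pi)$ be congruent to $2\pi k/L$ modulo $2\pi$. The Hartley matrix $c_{kl}=L^{-1/2}(\cos l\theta_k+\sin l\theta_k)$ is orthogonal. Choose an orthogonal $O_k$ for which all diagonal entries of $O_k\Gamma(\theta_k/\mu)O_k^\top$ are equal. To do so, diagonalize and then conjugate by a normalized Hadamard matrix. The matrix $U_{(k,i),(l,j)}=c_{kl}(O_k)_{ij}$ is orthogonal, and
$$\frac1L\sum_{k,i}\mathcal D((U\mathbf w)_{k,i})=\int\sum_kq_k(\omega\mu)\sum_i\big((O_k\Gamma(\omega)O_k^\top)_{ii}\big)^-\,d\omega,$$
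where $q_k(\theta)=L^{-1}|\sum_lc_{kl}e^{-\mathrm il\theta}|^2$. These weights satisfy
$$\sum_kq_k(\theta)=1,\qquad q_k(\theta)\le L^{-2}\big(|D_L(\theta-\theta_k)|^2+|D_L(\theta+\theta_k)|^2\big).$$
For fixed $|\theta|<\pi$, the total weight of those $\theta_k$ outside any given neighborhood of $\{\pm\theta\}$ is thus $O(1/L)$. Since $\Gamma$ is even and continuous, the integrand tends to $(\operatorname{tr}\Gamma(\omega))^-$ for $|\omega|<\pi/\mu$. It is bounded everywhere by $r\|\Gamma(\omega)\|$, so dominated convergence completes the proof. $\square$

A nonlinear $T$ does not respect linear combinations. We therefore make these combinations appear as Walsh coefficients of an arrangement of unaltered pulses.

A *pattern* is a function $F:\mathbb F_2^n\to\mathcal H$, together with disjoint sets $X_1,\dots,X_r\subset\mathbb F_2^n$ of equal density $\alpha>0$, such that $F(x)$ is a time shift of $w_j$ for $x\in X_j$, and $F=0$ elsewhere. Its *coefficients* are
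$$F^\sharp(k)=\alpha^{-1/2}2^{-n}\sum_x(-1)^{k\cdot x}F(x),\qquad k\in\mathbb F_2^n .$$
Parseval's identity gives $\sum_k\|F^\sharp(k)\|^2=E$.

A pattern *attains* a list $v=(v_1,\dots,v_N)$ if, for some $m\ge1$, there are $mN$ distinct nonzero indices $k$, with $m$ of them assigned to each $i$, at which $F^\sharp(k)=\pm v_i/\sqrt m$. In that case, applying (1) to the remaining coefficients gives
$$\sum_k\mathcal D(F^\sharp(k))\le\sum_i\mathcal D(v_i)+E-\|v\|^2.\tag{3}$$

The next proof places vectors in prescribed cyclotomic classes, a device from design theory [Wilson (1972)]. It uses Weil's bound [Lidl and Niederreiter (1997), Theorem 5.41]. This states that if $\chi$ is a multiplicative character of $\mathbb F_Q$ of order $P>1$, and $g$ is a monic polynomial with $s$ distinct roots that is not a $P$-th power, then $|\sum_x\chi(g(x))|\le(s-1)\sqrt Q$. Here $\chi(0)=0$.

Let $\gamma_1,\dots,\gamma_s\in\mathbb F_Q$ be distinct, and let $\zeta_1,\dots,\zeta_s$ be $P$-th roots of unity. Expanding $P^{-s}\prod_i\sum_{t=0}^{P-1}(\bar\zeta_i\chi(x+\gamma_i))^t$ and summing over $x$ yields
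$$\#\{x:\chi(x+\gamma_i)=\zeta_i\text{ for all }i\}=P^{-s}Q+O_{P,s}(\sqrt Q).\tag{4}$$

**Proposition 4.3.** *Let $N\ge6$ be even. If a list $v$ of length $N$ is attained by some pattern, then so is $Uv$, for every $U$ in a dense subgroup of $O(N)$.*

**Proof.** Signed permutations clearly preserve the property of being attained. Let $U_0$ be block diagonal with blocks $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. We show that $U_0$ preserves it too.

Let $F$ attain $v$. For each $i$, pair the $m$ indices of $v_{2i-1}$ with those of $v_{2i}$. Take an odd $P$ larger than the number of pairs. Assign a $P$-th root of unity $\zeta(k)$ to every $k\ne0$, so that each pair shares a root that no other index receives. There are arbitrarily large powers of two $Q$ with $P\mid Q-1$. For such a $Q$, let $\chi$ be a character of order $P$, with kernel $\mathcal G$.

For large $Q$ there is an $\mathbb F_2$-linear map $\iota:\mathbb F_2^n\to\mathbb F_Q$ with
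$$\chi(\iota(k))=\zeta(k)\quad\text{for all }k\ne0 .$$
Indeed, suppose that $\iota$ has been defined on the span of $e_1,\dots,e_{i-1}$. It is injective there, since $\chi(0)=0$. The value $x=\iota(e_i)$ must satisfy $\chi(x+\iota(k))=\zeta(e_i+k)$ for all $k$ in that span, and (4) provides such an $x$.

Identify $\mathbb F_Q$ with a binary coordinate space. For $z\in\mathcal G$, let $A_z:\mathbb F_Q\to\mathbb F_2^n$ be the transpose of the injective map $k\mapsto z\iota(k)$. Define $F'$ on $\mathbb F_Q\times\mathbb F_Q$ by
$$F'(z,x)=F(A_zx)\ \text{ if }z\in\mathcal G,\qquad F'(z,x)=0\ \text{ otherwise}.$$
Each $A_z$ is onto, so $F'$ is a pattern of density $\alpha|\mathcal G|/Q$. Substituting $F(A_zx)=\alpha^{1/2}\sum_k(-1)^{(z\iota(k))\cdot x}F^\sharp(k)$ gives, for $\gamma\ne0$,
$$F'^\sharp(\xi,\gamma)=(Q|\mathcal G|)^{-1/2}\sum_{k\ne0:\ \zeta(k)=\chi(\gamma)}(-1)^{\xi\cdot(\gamma/\iota(k))}F^\sharp(k).$$
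For each pair $\{k,k'\}$, there are $|\mathcal G|$ values of $\gamma$ for which the sum runs over exactly that pair. Since $\gamma/\iota(k)\ne\gamma/\iota(k')$, the two signs agree for exactly half of the $\xi$. Hence $F'$ attains $U_0v$, with $m'=mQ|\mathcal G|/2$.

It remains to show that $U_0$ and the signed permutations generate a dense subgroup. Its closure $\mathcal K$ contains the reflection along $e_1-e_3$, and hence the reflection along $U_0(e_1-e_3)$. Conjugating by signed permutations gives the reflections along $\frac12(1,1,1,1,0,\dots)$ and $\frac12(0,1,1,1,1,0,\dots)$. The angle between these vectors has cosine $3/4$. It is not a rational multiple of $\pi$, because $3/2$ is not an algebraic integer.

Thus $\mathcal K$ is an infinite compact Lie group, and its Lie algebra contains a matrix $X$ with some $X_{ij}\ne0$. Averaging $s_is_j\operatorname{diag}(s)X\operatorname{diag}(s)$ over $s\in\{\pm1\}^N$ gives $X_{ij}(e_ie_j^\top-e_je_i^\top)$. Permutations then give a basis of the skew-symmetric matrices. So $\mathcal K$ contains $SO(N)$ and a reflection, and equals $O(N)$. $\square$

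We now lay a pattern out in time, so that its coefficients occupy almost disjoint sets of frequencies.

**Proposition 4.4.** *Let $w_1,\dots,w_r\in\mathcal H$ be arbitrary, and let $\varepsilon>0$. There is $B\ge1$ for which one can choose times $t_{jl}$, $1\le j\le r$, $1\le l\le B$, with arbitrarily large gap and*
$$\mathcal D\Big(\sum_{j,l}\sigma_{t_{jl}}w_j\Big)\le B(\delta+\varepsilon).$$

**Proof.** Let $W$ denote the train, and let $W'$ be the train with the same times built from signals $w_j'$. As the gap grows, $\|W\|^2\to BE$ and $\|W-W'\|^2\to B\sum\|w_j-w_j'\|^2$. By (1), we may therefore assume that the $w_j$ have compact support. Adding zero signals, we may also assume that $r$ is a power of two.

Apply Proposition 4.2 with $\varepsilon/4$, taking $L$ to be a large power of two. Indexed by a binary space of size $N=rL$, the list $\mathbf w$ is a pattern with $\alpha=1/r$. Its list of coefficients is $L^{-1/2}Z\mathbf w$, where $Z$ is the orthogonal Walsh matrix. The coefficient at $k=0$ is $r^{-1/2}L^{-1}\sum_{l,j}\sigma_{l\mu}w_j$. Its norm is $O(L^{-1/2})$, because the supports are compact and $\mu$ is fixed.

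Replace this coefficient by zero, and call the resulting list $v$. This list is attained, since adding a dummy binary variable creates nonzero indices with zero coefficient. Apply Proposition 4.3 with a matrix close to $UZ^{-1}$. For large $L$, (1) and (3) give a pattern $F$, on some $\mathbb F_2^n$ and of some density $\alpha$, with
$$\sum_k\mathcal D(F^\sharp(k))\le\delta+\varepsilon/2 .$$

Fix this pattern. For an integer $M$ and $\tau=(R,R^2,\dots,R^n)$, set
$$W=\sum_{l\in\{0,\dots,2M-1\}^n}\sigma_{l\cdot\tau}F(l\bmod2).$$
This train contains $B=\alpha(2M)^n$ copies of each $w_j$, and its gap tends to infinity with $R$. Its Fourier transform is
$$\hat W(\omega)=\sqrt B\sum_k\eta_k(\omega\tau)\widehat{F^\sharp(k)}(\omega),\qquad\eta_k(\theta)=(2M)^{-n/2}\prod_{i=1}^nD_{2M}(\theta_i+\pi k_i).$$

On the torus, $|\eta_k|^2$ has mean $1$. At every point, one of $|D_{2M}(\theta)|$ and $|D_{2M}(\theta+\pi)|$ is at most $\sqrt2$, so their product has mean at most $4\sqrt M$. Thus $|\eta_k\eta_{k'}|$ has mean at most $2/\sqrt M$ when $k\ne k'$.

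If $g$ is continuous on the torus and $p\in L^1$, then $\int g(\omega\tau)p(\omega)\,d\omega\to\operatorname{mean}(g)\int p$ as $R\to\infty$. This is the Riemann–Lebesgue lemma for trigonometric polynomials, and follows in general by uniform approximation. We apply it to the bound
$$\frac{p_W^-}B\le\sum_k|\eta_k(\omega\tau)|^2p^-_{F^\sharp(k)}+\sum_{k\ne k'}|\eta_k\eta_{k'}|(\omega\tau)\,|\widehat{F^\sharp(k)}|\,|\widehat{F^\sharp(k')}|$$
and obtain
$$\limsup_{R\to\infty}\frac{\mathcal D(W)}B\le\delta+\frac\varepsilon2+\frac2{\sqrt M}\Big(\sum_k\|F^\sharp(k)\|\Big)^2 .$$
It remains to choose $M$ large. $\square$

### 4.3 Frequency-Dependent Multipliers

Pulse trains transfer an inequality from single signals to lists. The second argument in the next statement is needed only for incremental passivity.

**Proposition 4.5.** *Let $\Theta$ be regular on $\mathcal H^2$, and let $(w_j,z_j)$ be a finite list with $\sum p_{w_j}\ge0$. Suppose that $\Theta(w,z)\ge0$ whenever $w\in\mathcal C$ and $z$ is a finite sum of shifts of the $z_j$. Then $\sum\Theta(w_j,z_j)\ge0$.*

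**Proof.** Here $\delta=0$. Take the times from Proposition 4.4 and put $(W,Y)=\sum\sigma_{t_{jl}}(w_j,z_j)$. Write $W=(a,b)$. At every frequency where $|\hat b|>|\hat a|$, scale $\hat b$ down to length $|\hat a|$. This gives $W^\flat\in\mathcal C$ with $\|W^\flat\|\le\|W\|$ and $\|W-W^\flat\|^2\le\mathcal D(W)\le B\varepsilon$. By (2),
$$0\le\Theta(W^\flat,Y)\le\Theta(W,Y)+2\kappa\|(W,Y)\|\sqrt{B\varepsilon}.$$
Let the gap tend to infinity and divide by $B$. We get
$$0\le\sum\Theta(w_j,z_j)+2\kappa\Big(\varepsilon\sum\|(w_j,z_j)\|^2\Big)^{1/2},$$
and $\varepsilon$ is arbitrary. $\square$

We can now solve Problem 2.1(b).

**Theorem 4.1.** *Let $T$ be admissible.*

*i) $T$ passivizes every $\varphi$-passive LTI plant if and only if there is an even, nonnegative $\lambda\in L^\infty(\mathbb R)$ such that*
$$\int\varphi_\star(Tw)\,dt\ge\int\lambda(\omega)p_w(\omega)\,d\omega\quad\text{for all }w\in\mathcal H.\tag{5}$$

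*ii) $T$ incrementally passivizes every $\varphi$-passive LTI plant if and only if there is an even, nonnegative $\lambda\in L^\infty(\mathbb R)$ such that*
$$\int\varphi_\star(Tw-Tw')\,dt\ge\int\lambda(\omega)p_{w-w'}(\omega)\,d\omega\quad\text{for all }w,w'\in\mathcal H.\tag{6}$$

**Proof.** In both parts, sufficiency follows from Proposition 4.1(i), since $\mathcal B(\Sigma)$ is a linear space. For necessity, note that every even nonnegative $p\in L^1$ is the power spectrum of a signal $w^p$ with $\|w^p\|^2=\int p$. One takes $\hat a=\sqrt p\,e_1$ and $b=0$.

i) Let $c\in\mathcal C_0$. Apply Proposition 4.1(iii) with $v=0$, use (2), and let $\tau\to\infty$. This gives $K\Psi(c)\ge-O(\sqrt K)$, so $\Psi(c)\ge0$. By density, $\Psi\ge0$ on $\mathcal C$.

Given any list $w_1,\dots,w_r$, append $w^p$ with $p=(\sum p_{w_j})^-$. Proposition 4.5, with $\Theta(w,z)=\Psi(w)$, gives
$$\sum\Psi(w_j)\ge-\Psi(w^p)\ge-\kappa\int\Big(\sum p_{w_j}\Big)^- .$$
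Proposition 3.1 now yields (5).

ii) Put $\Theta(c,v)=\int\varphi_\star(T(c+v)-T(c-v))\,dt$. This functional is regular and even in $v$, and $\Theta(c,0)=0$. For $c,v\in\mathcal C_0$, Proposition 4.1(iii) gives $K\Theta(c,v)\ge-O(\sqrt K)$ as before. Hence $\Theta\ge0$ on $\mathcal C\times\mathcal C$.

Next, let $c\in\mathcal H$ and $v\in\mathcal C$. Every finite sum of shifts of $v$ lies in $\mathcal C$, because its Fourier transform is $\hat v$ times a scalar function. Proposition 4.5 therefore applies to the list $(c,v),(w^p,0)$ with $p=p_c^-$. It shows that $\Theta\ge0$ on $\mathcal H\times\mathcal C$.

Finally, take any list $(c_j,v_j)$ and append $(0,w^p)$ with $p=(\sum p_{v_j})^-$. Proposition 4.5, with the two arguments exchanged, gives $\sum\Theta(c_j,v_j)\ge-\kappa\int(\sum p_{v_j})^-$. By Proposition 3.1, there is $\lambda'$ with $\Theta(c,v)\ge\int\lambda'p_v$ for all $c,v$. This is (6) with $\lambda=\lambda'/4$. $\square$

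**Example 4.1.** The two parts of Problem 2.1 have different answers. Let $\varphi_\star=\varphi$, and let $T$ apply $H(s)=(s+2)/(s+1)$ to every channel. Then $\Psi(w)=\int|H(\mathrm i\omega)|^2p_w$. Since $p_w$ ranges over all even integrable functions, the only multiplier in (5) is $|H(\mathrm i\omega)|^2$, which is not constant. So $T$ passivizes every $\varphi$-passive LTI plant, but fails for some smooth $\varphi$-passive plant with two states.

## 5 Applications to Static Transformations

In this section $T$ acts pointwise, through a map of $\mathbb R^{2d}$ that we also denote by $T$.

### 5.1 LTI Plants Certify All Plants

**Theorem 5.1.** *Let $T:\mathbb R^{2d}\to\mathbb R^{2d}$ be globally Lipschitz and onto, with $T(0)=0$. The following are equivalent.*

*i) For every $\varphi$-passive plant, the transformed system has a positive-definite $C^1$ storage function for $\varphi_\star$.*

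*ii) $T$ passivizes every $\varphi$-passive LTI plant.*

*iii) There is $\lambda>0$ with $\varphi_\star(T(\xi))\ge\lambda\varphi(\xi)$ for all $\xi\in\mathbb R^{2d}$.*

**Proof.** If iii) holds and $S$ is a storage function of the plant, then $\lambda S$ is a storage function of the transformed system. Integration shows that i) implies ii). If ii) holds, substitute $w=\xi\mathbf 1_{[0,1]}$ in (5). This gives the inequality in iii) with the constant $\int\lambda(\omega)|\widehat{\mathbf 1_{[0,1]}}|^2d\omega$. The constant is positive, because $T$ is onto and $\varphi_\star$ takes negative values. $\square$

Suppose that $T$ is an invertible matrix, and let $M$ represent it in coordinates where both forms equal $u^\top y$. Then iii) reads $M^\top JM-\lambda J\ge0$, and we recover Theorem 4.1 of Sharf and Zelazo (2019).

For matrices, it is enough to check that $\{\varphi\ge0\}$ is mapped into $\{\varphi_\star\ge0\}$. For nonlinear maps this test is insufficient, and so is testing on LTI plants of any fixed order.

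**Proposition 5.1.** *Let $d=1$ and $\varphi_\star=\varphi$. For every $n$ there is a bi-Lipschitz bijection $T$ of $\mathbb R^2$, fixing the origin, that maps $\{\varphi\ge0\}$ into itself and passivizes every $\varphi$-passive LTI plant with at most $n$ states, but fails to passivize some $\varphi$-passive LTI plant.*

**Proof.** Put $m=2n+1$. Let $g$ be odd and continuous, with slope $1$ on $[-1,1]$ and slope $2m$ elsewhere. Define $T(a,b)=(g(ma),g(b))$. The cone inclusion is clear. Condition iii) of Theorem 5.1 requires $\lambda\le m^2$ at small points $(a,0)$, and $\lambda\ge4m^2$ in the limit of large points $(0,b)$. Hence $T$ fails for some LTI plant.

Now take a $\varphi$-passive LTI plant with at most $n$ states. At $x=0$ we have $\nabla S=0$, so $|b|\le|a|$ for every input. The feedthrough from $u$ to $a$ is therefore nonzero, and the plant can be written as $b=\Delta a$, where $\Delta$ has degree at most $n$ and $\|\Delta\|_\infty\le1$.

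The impulse response of a stable, strictly proper scalar system has $L^1$ norm at most twice the sum of its Hankel singular values [Zhou et al. (1996), Chapter 4]. Here these values, and also $|\Delta(\infty)|$, are at most $1$. Thus $b=\mu*a$ for a measure $\mu$ of total variation at most $m$. The function $g^2$ is even, convex and zero at the origin, so Jensen's inequality gives
$$g(b(t))^2\le\frac1m\int g(ma(t-s))^2\,|\mu|(ds).$$
Integrating over $t$ shows that $\Psi(w)\ge0$. $\square$

### 5.2 Parameterizing Incrementally Passivizing Transformations

A plant is *incrementally $\varphi$-passive* if there is a $C^1$ function $S(x,x')\ge0$, vanishing on the diagonal, with $\dot S\le\varphi(w-w')$ along all pairs of trajectories. Let $(\tilde a,\tilde b)$ be scattering coordinates for $\varphi_\star$.

**Theorem 5.2.** *For $T$ as in Theorem 5.1, the following are equivalent.*

*i) $T$ turns every incrementally $\varphi$-passive plant into an incrementally $\varphi_\star$-passive system.*

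*ii) $T$ incrementally passivizes every $\varphi$-passive LTI plant.*

*iii) There is $\lambda>0$ with $\varphi_\star(T(\xi)-T(\xi'))\ge\lambda\varphi(\xi-\xi')$ for all $\xi,\xi'$.*

*iv) There are $\lambda,\varepsilon>0$ and a nonexpansive map $K=(K_1,K_2)$ of $\mathbb R^d\times\mathbb R^d$, with $K(0)=0$ and $|K_1(\alpha,\beta)-K_1(\alpha',\beta)|\ge\varepsilon|\alpha-\alpha'|$ for all $\alpha,\alpha',\beta$, such that*
$$T(a,b)=(\tilde a,\tilde b)\iff(\sqrt\lambda\,a,\tilde b)=K(\tilde a,\sqrt\lambda\,b).\tag{7}$$

*Moreover, every $\lambda$ and $K$ as in iv) define through (7) a Lipschitz map, not necessarily onto, that satisfies i)–iii).*

**Proof.** The equivalence of i)–iii) is proved as in Theorem 5.1. One uses (6), and the fact that $S(x-x')$ is an incremental storage function of an LTI plant.

We will use twice that a continuous map of $\mathbb R^d$ that multiplies all distances by at least a fixed positive factor is a bijection. Indeed, its range is closed, and it is open by invariance of domain.

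Inequality iii) can be rearranged as
$$\lambda|a-a'|^2+|\tilde b-\tilde b'|^2\le|\tilde a-\tilde a'|^2+\lambda|b-b'|^2.\tag{8}$$
Thus iv) implies iii). Conversely, (8) says that (7) defines a nonexpansive $K$ on the set of pairs $(\tilde a,\sqrt\lambda\,b)$ that occur. For fixed $b$, it gives $|\tilde a-\tilde a'|\ge\sqrt\lambda|a-a'|$. So $a\mapsto\tilde a$ is onto, and $K$ is defined everywhere. The lower bound on $K_1$ follows from the Lipschitz bound on $T$.

Finally, given $\lambda$ and $K$, each map $K_1(\cdot,\beta)$ is a bijection, so (7) defines $T$ on all of $\mathbb R^{2d}$, with $T(0)=0$. It satisfies (8) and $\varepsilon|\tilde a-\tilde a'|\le\sqrt\lambda(|a-a'|+|b-b'|)$, so it is Lipschitz. The implications from iii) to i) and ii) do not use surjectivity. $\square$

**Remark 5.1.** For matrices, (7) is the classical Potapov–Ginzburg transform of the theory of $J$-contractive matrices [Potapov (1955)], and the equivalence of iii) and iv) is its direct nonlinear analogue. The contribution of Theorem 4.1 is that ii) already forces this form.

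## 6 Conclusions

We extended the characterization of passivizing I/O transformations from constant matrices to Lipschitz, time-invariant transformations with fading memory. For infinite-horizon passivity, constant multipliers describe exactly the transformations that work for all plants with given indices, and frequency-dependent multipliers describe exactly those that work for the LTI plants. For static surjective transformations the two classes coincide and yield storage functions, and the incremental class is parameterized by nonexpansive maps.

Two questions remain open here. One is to characterize the dynamic transformations that always yield a storage function on the joint state space. The other is to bound the order of an LTI plant that exposes a given violation of (5).
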